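# A Short Proof of a Corrected Optimal Mechanism Theorem in a Dynamic Stochastic Knapsack Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the mechanism of Jung, Song, Lee, and Yoon (2024) for selling a divisible stock to impatient buyers with private marginal values and quantities. Their main theorem assumes that virtual valuations are non-decreasing in both coordinates. It asserts that the mechanism, with a penalty for overbidding the quantity, is incentive compatible, individually rational, and revenue maximizing. Using one formula for the allocation, we give a short proof of these assertions except for one case of incentive compatibility: overbids that trigger the penalty with probability zero. In that case the theorem is false, as a one-buyer example shows. The full conclusion holds, in dominant strategies, if the seller can fine every overbidder she serves, or if non-negative virtual valuations do not depend on quantity. When virtual valuations are continuous and two buyers can arrive together, the latter condition is also necessary for the theorem as printed.

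## Introduction

In the *Dynamic Stochastic Knapsack Problem* (DSKP), a seller divides a fixed stock among requests that arrive at random over a finite horizon. Each unit sold today is unavailable tomorrow. When the requests come from strategic buyers, the seller must also induce them to reveal how much they want and what it is worth to them.

Jung et al. (2024), henceforth JSLY, propose a mechanism $\Gamma^*$ for this problem. It serves buyers in order of virtual valuation until the marginal value of selling turns negative. A buyer who overstates his quantity is fined if he receives more than he needs. Their main result, Theorem 6, states that under a regularity condition this mechanism is incentive compatible, individually rational, and optimal.

Their proof passes through three lemmas, five preliminary theorems, and a comparative statics remark. Much of it concerns the total quantity sold and how that total responds to a bid. We work instead with one buyer's allocation, which equals

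$$
a_i^*=\int_0^{q_i}\mathbf 1\{c(b_i+y)\le \phi_i\}\,dy .
$$

Here $q_i$ is his reported quantity, $\phi_i$ is his virtual valuation, $b_i$ is the demand ranked ahead of him, and $c$ is the seller's non-decreasing opportunity cost. Monotonicity in both reports can be read off this formula.

The theorem cannot be proved exactly as printed, because one case of it is false. Under the regularity condition, our contributions are the following.

- We give a short, self-contained proof of individual rationality, of the revenue claim, and of incentive compatibility against every report other than an overbid that is almost surely not fined (Theorem 1). This covers every overbid at which the JSLY penalty formula has a non-zero denominator.
- We obtain the full conclusion for the same allocation and payment rules, in dominant strategies, when the seller can verify the quantity of each buyer she serves (Corollary 1).
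- We refute the remaining case (Example 1). We also prove the printed theorem when non-negative virtual valuations do not depend on quantity. If virtual valuations are continuous and two buyers can arrive together, these are the only instances in which it is true (Theorem 2).

## Related Works

### Dynamic Stochastic Knapsack Problem

Papastavrou, Rajagopalan, and Kleywegt (1996) and Kleywegt and Papastavrou (1998) studied the DSKP with non-strategic requests and obtained threshold policies by dynamic programming. We use two standard tools of that method: preservation of concavity, which JSLY also use, and a telescoping proof of optimality.

### Optimal Mechanism

Virtual valuations, the payment formula, and the passage from monotonicity to truthfulness are due to Myerson (1981). Our Lemma 1 is a one-sided form of his revenue identity. Malakhov and Vohra (2009) treated static auctions with capacity-constrained bidders who cannot overstate their capacities, and Iyengar and Kumar (2008) treated a procurement counterpart. The idea that regularity in both coordinates discourages understating the quantity comes from these works. Devanur, Haghpanah, and Psomas (2017) allowed overstatement, for one buyer and unlimited supply.

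### Dynamic Mechanism

The closest antecedent of our argument is Vulcano, van Ryzin, and Maglaras (2002). For unit-demand buyers, they accept the $k$-th highest bid when its virtual valuation exceeds the opportunity cost of the $k$-th unit. Our formula is the analogue of that rule for divisible demands. Dizdar, Gershkov, and Moldovanu (2011) solved a knapsack model with observable all-or-nothing demands, and then gave conditions under which the solution remains implementable with private demands. The model, mechanism, and penalty below are those of JSLY. We know of no other proof or earlier correction of their theorem.

## Framework

A seller holds $\bar Q>0$ units and sells in periods $t=1,\dots,T$, with discount factor $\delta\in(0,1]$. The number $n$ of buyers in a period has support $\{1,\dots,N\}$, and each buyer stays for that period only. Types $\theta_i=(v_i,q_i)$ have a density $f$ with support $\Theta=[0,\bar v]\times[0,\bar q]$. All types and arrival numbers are independent. The current stock $s$ is public.

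**Definition 1 (Direct Mechanism).** *A mechanism consists of measurable allocations $a^t(\theta,s)$ and non-negative payments $p^t(\theta,s)$, where $\theta$ is the reported profile. It is feasible if $a^t(\theta,s)$ always lies in*

$$
\mathcal A(\theta,s)=\Big\{a:\ 0\le a_i\le q_i,\ \sum_i a_i\le s\Big\}.
$$

The next stock is $s-\sum_i a_i$. We drop the superscript $t$ when the period is fixed.

A report $(\hat v,\hat q)$ by a buyer of type $(v,q)$ is an *overbid* if $\hat q>q$. His utility is $v\min\{q,a_i\}-p_i$, less any penalty. Penalties are non-negative and fall only on overbids. His interim expectations are taken over the number and types of his truthful rivals, given that he is present.

The seller maximizes expected discounted revenue over feasible mechanisms that satisfy, at every $t$ and every $s\in[0,\bar Q]$:

- **Incentive compatibility:** the truthful report maximizes each type's interim utility.
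- **Individual rationality:** each type's truthful interim utility is non-negative.

**Definition 2 (Virtual Valuation).** *With $f(v\mid q)>0$ for $v<\bar v$, let*

$$
\phi(v,q)=v-\frac{1-F(v\mid q)}{f(v\mid q)},\qquad \phi(\bar v,q)=\bar v,\qquad \phi_i=\phi(\theta_i).
$$

## Optimal Mechanism

We begin by bounding the revenue of one period. This needs only a lower bound on a buyer's utility, so no envelope theorem is required.

**Lemma 1.** *Fix $t$ and $s$. Under truthful reports, a feasible, incentive compatible, and individually rational mechanism satisfies*

$$
\mathbb E\sum_i p_i\le \mathbb E\sum_i\phi_i a_i .
$$

*The two sides are equal for every feasible mechanism, incentive compatible or not, whose payments are*

$$
p_i=v_i a_i-\int_0^{v_i}a_i\big((\tau,q_i),\theta_{-i},s\big)\,d\tau. \tag{1}
$$

*Proof.* Fix a buyer and his quantity $q$. Let $A(v)$, $P(v)$, and $U(v)=vA(v)-P(v)$ be his truthful interim allocation, payment, and utility.

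For $h>0$, type $(\tau+h,q)$ can report $(\tau,q)$ without penalty, so $U(\tau+h)-U(\tau)\ge hA(\tau)$. Thus $U$ is non-decreasing, and it is non-negative by individual rationality. For $0<h<v$, integration gives

$$
\int_0^{v-h}A\ \le\ \frac1h\int_{v-h}^{v}U-\frac1h\int_0^hU\ \le\ U(v).
$$

Letting $h\to0$ yields $P(v)\le vA(v)-\int_0^vA$. Under (1), this holds with equality by definition. By Fubini's theorem,

$$
\mathbb E\Big[\int_0^vA\ \Big|\ q\Big]=\int_0^{\bar v}A(\tau)\big(1-F(\tau\mid q)\big)\,d\tau=\mathbb E\big[(v-\phi(v,q))A(v)\mid q\big].
$$

Hence $\mathbb E[P\mid q]\le\mathbb E[\phi A\mid q]$, with equality under (1). Average over $q$ and sum over buyers $i$ with weights $\Pr(n\ge i)$. ∎

Next, define the expected value functions for all $s\ge0$ by $W^{T+1}=0$ and

$$
W^t(s)=\mathbb E\sup_{a\in\mathcal A(\theta,s)}\Big\{\sum_i\phi_ia_i+\delta W^{t+1}\Big(s-\sum_ia_i\Big)\Big\}. \tag{2}
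$$

In the notation of JSLY, $W^t(s)=\mathbb E\,V^t(\theta,s)$.

**Lemma 2.** *Each $W^t$ is concave, continuous, and non-decreasing, with $0\le W^t(s)\le\bar vs$.*

*Proof.* Suppose this holds for $W^{t+1}$. By continuity, the supremum in (2) may be restricted to feasible vectors $a_i=\lambda_iq_i$ with rational $\lambda_i$, so it is measurable. The bounds follow because $a=0$ is feasible and $\phi_i\le\bar v$.

The objective is jointly concave in $(a,s)$ and the constraints are linear in $(a,s)$. So the supremum is concave in $s$, as is its expectation. A concave function on $[0,\infty)$ with these bounds is continuous and non-decreasing. ∎

We can now state the mechanism. Fix $t$, $s$, and the reports. Rank the buyers by decreasing $\phi_i$, and let $b_i$ be the total quantity of those ranked ahead of $i$. Put $D=\sum_iq_i$ and $m=\min\{s,D\}$. For $0\le x\le m$, let

$$
R(x)=\max\Big\{\sum_i\phi_ia_i:\ a\in\mathcal A(\theta,s),\ \sum_ia_i=x\Big\},\qquad G(x)=R(x)+\delta W^{t+1}(s-x).
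$$

**Definition 3 (The JSLY Mechanism).** *The marginal value $MV$ is the right derivative of $G$. The mechanism $\Gamma^*$ sells*

$$
x^*=\inf\big(\{x\in[0,m):MV(x)<0\}\cup\{m\}\big)
$$

*units in rank order, so that $a_i^*=\min\{q_i,(x^*-b_i)^+\}$. Its payments $p^*$ are given by (1).*

This fixes three conventions that JSLY leave implicit. Ties are broken by index. Sales stop at total demand, beyond which $R$ is undefined. Derivatives at kinks are taken from the right; omitting the kinks gives the same $x^*$.

Define the seller's *opportunity cost* through the left derivative of $W^{t+1}$:

$$
c(x)=\delta\,(W^{t+1})'_-(s-x)\quad\text{for }0\le x<s,\qquad c(x)=+\infty\quad\text{for }x\ge s.
$$

By Lemma 2, $c$ is non-negative and non-decreasing. It does not depend on the current reports.

**Lemma 3.** *The allocation $a^*$ is feasible, attains the supremum in (2), and satisfies*

$$
a_i^*=\int_0^{q_i}\mathbf 1\{c(b_i+y)\le\phi_i\}\,dy. \tag{3}
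$$

*Proof.* The intervals $I_i=[b_i,b_i+q_i)$ partition $[0,D)$. Let $d$ be the non-increasing step function equal to $\phi_i$ on $I_i$. An allocation of total $x$ occupies the set $E=\bigcup_i[b_i,b_i+a_i)$, which has length $x$. Therefore

$$
\sum_i\phi_ia_i=\int_Ed\ \le\ \int_0^xd,
$$

with equality when buyers are served in rank order. Hence $R(x)=\int_0^xd$.

It follows that $G$ is continuous and concave, with $MV=d-c$. So $x^*$ maximizes $G$, and $a^*$ is feasible and attains the supremum. Moreover, up to an endpoint,

$$
[0,x^*)=\{x\in[0,D):c(x)\le d(x)\}.
$$

Intersecting both sides with $I_i$ and taking lengths gives (3). ∎

The following two assumptions and the penalty are those of JSLY.

**Assumption 1 (Regularity).** *The function $\phi$ is non-decreasing in each argument.*

**Assumption 2.** *Once the item is allocated, the seller learns for free whether a buyer received more than his true quantity.*

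**Definition 4 (Penalty Scheme).** *A buyer with true quantity $q$ who reports $(\hat v,\hat q)$ and receives $a_i^*>q$ is fined*

$$
\rho=\frac{\bar v\hat q}{\Pr(a_i^*=\hat q)},
$$

*where the probability is over his rivals, given his report. His overbid is detectable if $\Pr(a_i^*>q)>0$.*

Every overbid with a positive denominator is detectable. When the denominator is zero we set $\rho=+\infty$, the reading most favorable to incentive compatibility.

**Theorem 1.** *Under Assumptions 1 and 2, $\Gamma^*$ with the penalty $\rho$ is a feasible mechanism with the following properties.*

- *(a) No report with $\hat q\le q$ is profitable, whatever the rivals report. No detectable overbid is profitable in expectation.*
- *(b) A truthful buyer has non-negative utility, whatever the rivals report.*
- *(c) Under truthful reports, the expected revenue is $W^1(\bar Q)$. No feasible, incentive compatible, and individually rational mechanism earns more, with any penalty scheme.*

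*Proof.* **Step 1: Incentives and participation.** Fix $t$, $s$, and the rivals' reports. Write $a(v,q)$ for the allocation of buyer $i$ when he reports $(v,q)$. Raising either coordinate weakly raises $\phi_i$, weakly lowers $b_i$, and does not shorten the range of integration in (3). So $a$ is non-decreasing in both arguments.

In particular, the payments (1) are non-negative. The truthful utility is $\int_0^va(\tau,q)\,d\tau\ge0$, which proves (b). A report with $\hat q\le q$ yields

$$
(v-\hat v)\,a(\hat v,\hat q)+\int_0^{\hat v}a(\tau,\hat q)\,d\tau\ \le\ \int_0^va(\tau,\hat q)\,d\tau\ \le\ \int_0^va(\tau,q)\,d\tau,
$$

by monotonicity in the first and then the second argument.

For a detectable overbid we use the estimate of JSLY. The expected fine is $\rho\Pr(a_i^*>q)$. It is infinite if $\rho=+\infty$, and otherwise it is at least $\rho\Pr(a_i^*=\hat q)=\bar v\hat q$. The allocation is worth at most $\bar v\hat q$, so the interim utility is at most zero. This proves (a).

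**Step 2: Revenue.** For any mechanism in the comparison class of (c), Lemma 1 and (2) give, at every $t$ and $s$,

$$
\mathbb E\Big[\sum_ip_i+\delta W^{t+1}\Big(s-\sum_ia_i\Big)\Big]\le W^t(s).
$$

For $\Gamma^*$, Lemmas 1 and 3 give equality. The stock $s_t$ at the start of period $t$ is independent of that period's arrivals, so

$$
\mathbb E\sum_ip_i^t\le\mathbb E\,W^t(s_t)-\delta\,\mathbb E\,W^{t+1}(s_{t+1}).
$$

Multiply by $\delta^{t-1}$ and sum over $t$. The right side telescopes to $W^1(\bar Q)$, and equality holds for $\Gamma^*$. ∎

This completes the proof. The table shows how it compares with the original.

| In JSLY | Here |
|---|---|
| Convexity, differentiability, and the envelope formula for utility (Lemma 1, Theorem 1) | One integrated incentive constraint |
| Linear programming duality (Theorem 3) | $\int_Ed\le\int_0^xd$ |
| Index computations for the shape of $R$ (Lemma 2) | Not needed |
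| Case analysis for $x^*$ (Theorem 4) | $MV=d-c$ |
| Comparative statics of $x^*$ and monotonicity (Remark, Theorem 5) | Inspection of (3) |
| Separate induction on the horizon (Theorem 6) | A telescoping sum |

In explaining Assumption 2, JSLY describe a seller who can find out the true quantities after allocating. That is stronger than the assumption itself. If the penalty uses this information, their entire conclusion follows.

**Corollary 1.** *Let Assumption 1 hold. Suppose the seller learns the true quantity of every buyer with $a_i^*>0$, and fines each such overbidder $\rho$, or any amount at least $\bar v\hat q$. Then $\Gamma^*$ is incentive compatible in dominant strategies, ex-post individually rational, and optimal.*

*Proof.* Note that $\rho\ge\bar v\hat q$. An overbidder either receives nothing or is fined at least the worth of his allocation, so his utility is never positive. The rest of the proof of Theorem 1 does not involve the penalty. ∎

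## Undetectable Overbids

The proof in the appendix to the arXiv source of JSLY uses the bound $\Pr(a_i^*>q)/\Pr(a_i^*=\hat q)\ge1$ for every overbid. For an undetectable overbid this ratio is $0/0$, and the expected fine is zero. The exception in Theorem 1(a) cannot be removed.

**Example 1.** Let $T=N=1$ and $\bar Q=1$. Let $q$ be uniform on $[0,2]$, and let $1-F(v\mid q)=(1-v)^{1+q}$ on $[0,1]$. Then

$$
\phi(v,q)=v-\frac{1-v}{1+q},
$$

so Assumption 1 holds. The mechanism sells $\min\{\hat q,1\}$ units at the unit price $1/(2+\hat q)$ whenever $\hat v$ is at least that price.

Type $(1/2,1)$ pays $1/3$ for one unit if he is truthful. If he reports $(1/2,2)$, he pays $1/4$ for the same unit and is not fined. Every type with $v>1/3$ and $1\le q<2$ gains in the same way. Thus Theorem 6 of JSLY is false as printed.

To determine when the printed theorem is true, consider the condition

$$
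\phi(v,q)=\phi(v,\bar q)\ \text{ for all }q,\ \text{ whenever }\phi(v,\bar q)\ge0. \tag{4}
$$

It holds, for instance, when value and quantity are independent.

**Theorem 2.** *Let Assumption 1 hold.*

- *(a) If (4) holds, then $\Gamma^*$ is incentive compatible in dominant strategies, ex-post individually rational, and optimal, with or without a penalty.*
- *(b) If $N\ge2$, $\phi$ is continuous, and (4) fails, then no penalty charged only when $a_i^*>q_i$ makes $\Gamma^*$ incentive compatible. Here $q_i$ is the true quantity.*

*Proof.* (a) Fix $t$, $s$, and the rivals' reports, and consider the indicator in (3) at a report $(\tau,\hat q)$. If $\phi(\tau,\bar q)\ge0$, then $\phi_i$ and $b_i$ do not depend on $\hat q$, by (4). Otherwise $\phi_i<0\le c$ and the indicator vanishes for every $\hat q$. So the indicator is a function $\chi(\tau,y)$ alone, non-decreasing in $\tau$ and non-increasing in $y$.

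For $\hat q>q$, it follows that $\min\{q,a(\hat v,\hat q)\}=a(\hat v,q)$. The payment

$$
\int_0^{\hat q}\!\int_0^{\hat v}\big[\chi(\hat v,y)-\chi(\tau,y)\big]\,d\tau\,dy
$$

is non-decreasing in $\hat q$. Hence the overbid is no better than the report $(\hat v,q)$. The parts of the proof of Theorem 1 that do not involve the penalty give the rest.

(b) Since (4) fails, there is $(v_0,q_0)$ with $\phi(v_0,q_0)<\beta$, where $\beta=\phi(v_0,\bar q)\ge0$. We have $v_0<\bar v$, because $\phi(\bar v,\cdot)$ is constant. By continuity and regularity, there are $q\in(0,\bar q)$, a number $\alpha<\beta$, and an interval $J=[v_0,v_0+\varepsilon]$ of positive length such that

$$
\phi(\tau,q)\le\alpha<\beta\le\phi(\tau,\bar q)\qquad\text{for all }\tau\in J.
$$

Take $t=T$ and $s=\min\{q,\bar Q\}$, so that $c=0$ on $[0,s)$. Let buyer 1 have type $(\bar v,q)$ and report $(\bar v,\bar q)$. He receives at most $s\le q$, so he values all of it and is never fined. By (1), his interim gain over the truthful report is

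$$
\mathbb E\int_0^{\bar v}\big[a(\tau,\bar q)-a(\tau,q)\big]\,d\tau,
$$

and the integrand is non-negative.

The set $\{\alpha<\phi<\beta\}$ is open in $\Theta$, and it is non-empty by the intermediate value theorem. So with positive probability he has exactly one rival, with $\alpha<\phi_2<\beta$ and $q_2>0$. On this event, for $\tau\in J$, the report $(\tau,\bar q)$ ranks first and the report $(\tau,q)$ ranks second. By (3),

$$
a(\tau,\bar q)=s>(s-q_2)^+\ge a(\tau,q).
$$

The gain is therefore strictly positive. ∎

## Conclusion

Under regularity, the valid part of the JSLY theorem follows from a one-sided revenue bound, concavity of the value function, and formula (3). The original penalty deters every overbid it can detect, but it cannot reach a buyer whose true demand already covers the remaining stock. The full conclusion holds if the seller can verify and fine the overbidders she serves, or if (4) holds. We have not determined the optimal mechanism when (4) fails and only Assumption 2 is available.
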